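\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing,nodisplayskipstretch]{setspace}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\overline{b}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\overline{p}}
\newcommand{\mumenu}{\mu_{\text{\normalfont\scshape menu}}}
\newcommand{\muprice}{\mu_{\text{\normalfont\scshape price}}}

\begin{document}

\title{Extending Mechanisms by Posting Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hart and Nisan showed that an incentive-compatible mechanism for a single
quasi-linear buyer, given on a subset of $\R^k$ and with allocations in a
compact convex set, has two extensions to $\R^k$ whose buyer payoffs and
canonical prices bound those of all other extensions. We give a short proof
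of their theorem, in which both extensions come from one construction: post a
price list and let the buyer choose. The proof uses no convex analysis, and it
applies to every compact set of allocations.
\end{abstract}

\section{Introduction}

A seller has decided what some types of a single buyer receive and pay. How
well, and how badly, can the remaining types be treated without violating
incentive compatibility?

Take one good and two types. Valuation $0$ receives nothing and pays nothing,
and valuation $4$ receives the good and pays $2$. To serve the other
valuations, the seller may post a price for each probability $g\in[0,1]$ of
receiving the good. Here are two such price lists:
\[
\begin{tabular}{|c|c|c|}\hline
\textbf{list} & \textbf{price of} $g$ & \textbf{payoff of valuation} $x$\\
\hline\hline
high & $2g$ & $\max\{0,\;x-2\}$\\\hline
low & $\max\{0,\;4g-2\}$ & $\max\{0,\;x/2,\;x-2\}$\\\hline
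\end{tabular}
\]
Under either list, valuations $0$ and $4$ are content with their original
choices. The high list gives no one more than the original menu does, and no
price on the low list can be cut without attracting one of the two original
types.

Hart and Nisan (2026b, Theorem 1) prove that there are always two such
extremes, for a quasi-linear buyer and a compact convex set of allocations in
$\R^k$. They name them \emph{keep-the-menu} and \emph{keep-the-pricing}. Their
proof recovers each mechanism from its \emph{buyer payoff} function. A
preliminary proposition shows that the extreme payoff and pricing functions
are convex extensions of the given ones, that they form two Fenchel conjugate
pairs, and that they retain the given subgradients. Two results of Rockafellar
(1970, Theorem 23.4 and Corollary 13.1.1) then provide subgradients at the new
valuations and place them in the set of allocations. Finally, the
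characterization of Rochet (1985) turns these subgradients into a mechanism.

We start from the \emph{prices} instead. As in the example, both extensions,
keep-the-menu included, are obtained by posting a price list. Incentive
compatibility and feasibility are then automatic, and best choices exist by
compactness. Moreover, once the result is known to be an extension, it obeys
the bounds that all extensions obey, and these identify its payoffs and its
canonical prices. The preliminary proposition and the three outside results
are thus no longer needed, and neither is the convexity of the set of
allocations.

The ingredients have earlier sources. Step 1 of our proof is Hart and Nisan's
derivation of the bounds, reordered so that prices are treated only once. They
also describe keep-the-pricing informally as selling every allocation at its
canonical price; we make this the construction, and use it for both extremes.
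Implementation by a price list is the taxation principle (Rochet 1985; see
also N\"{o}ldeke and Samuelson 2018). Compactness has been used before to
obtain keep-the-menu, by taking the closure of the menu (Hart and Reny 2015,
Appendix; Hart and Nisan 2026a, proof of Proposition 2). The extreme functions
and the duality between them appear, in the language of abstract convexity, in
Bartz and Reich (2012, Theorem 3.2).\footnote{That theorem holds for an
arbitrary coupling of two sets, and is proved by means of generalized
conjugates and upper envelopes. It extends functions, and does not provide
allocations for the new valuations.}

\section{Setup}

We follow the notation of Hart and Nisan (2026b). The set of allocations
$\Gamma\subset\R^k$ is nonempty and compact; it need not be convex. A
\emph{mechanism} $\mu=(q,s)$ on a nonempty set $D\subseteq\R^k$ assigns to
each valuation $x\in D$ an allocation $q(x)\in\Gamma$ and a payment
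$s(x)\in\R$, subject to incentive compatibility (IC):
\[
b(x):=q(x)\cdot x-s(x)\;\geq\;q(y)\cdot x-s(y)\qquad\text{for all }x,y\in D.
\]
Here $b$ is the \emph{buyer payoff function}, and $Q:=q(D)$ is the
\emph{range}. The \emph{canonical pricing function} (Hart and Reny 2015; Ben
Moshe, Hart, and Nisan 2022) is
\begin{equation}\label{eq:pc}
p^c(g):=\sup_{x\in D}\,(g\cdot x-b(x))\qquad\text{for }g\in\Gamma.
\end{equation}
IC says that $q(y)\cdot x-b(x)\leq s(y)$, with equality at $x=y$; that is,
$p^c(q(y))=s(y)$. Hence the \emph{pricing function} $p:Q\to\R$, given by
$p(q(y)):=s(y)$, is well defined, and
\begin{equation}\label{eq:ppc}
p=p^c\ \text{ on }Q.
\end{equation}

\section{Extensions}

Fix a mechanism $\mu_0=(q_0,s_0)$ on $D_0$, and write $b_0,Q_0,p_0,p_0^c$ for
the objects just defined. A mechanism on $D\supseteq D_0$ is an
\emph{extension} of $\mu_0$ if its allocations and payments on $D_0$ are those
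of $\mu_0$. For $x\in\R^k$ and $g\in\Gamma$ put\footnote{Suprema are taken in
the extended real line, and $r-\infty=-\infty$ for real $r$. Since $D_0$ is
nonempty, $\bl$ and $\pl$ are never $-\infty$. The finiteness of $\bl$ and
$\bu$ is not assumed; it is part of Theorem \ref{th:main}(i).}
\begin{align*}
\bl(x)&:=\sup_{g\in Q_0}(g\cdot x-p_0(g)), &
\pl(g)&:=\sup_{x\in D_0}(g\cdot x-b_0(x)),\\
\bu(x)&:=\sup_{g\in\Gamma}\,(g\cdot x-\pl(g)), &
\pu(g)&:=\sup_{x\in\R^k}(g\cdot x-\bl(x)).
\end{align*}
The low and high lists of the Introduction are $\pl$ and $\pu$.

\section{Main Result}

The following is Theorem 1 of Hart and Nisan (2026b), without the assumption
that $\Gamma$ is convex.

\begin{theorem}\label{th:main}
Let $\Gamma\subset\R^k$ be compact, and let $\mu_0$ be a mechanism on a
nonempty set $D_0\subseteq\R^k$.
\begin{description}
\item[(i)] The mechanism $\mu_0$ has extensions $\mumenu$ and $\muprice$ to
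$\R^k$ whose buyer payoff and canonical pricing functions are $(\bl,\pu)$ and
$(\bu,\pl)$, respectively. In particular, $\bl$ and $\bu$ are finite.

\item[(ii)] Every extension of $\mu_0$, to any domain $D$, satisfies
\[
\bl\leq b\leq\bu\ \text{ on }D\qquad\text{and}\qquad
\pl\leq p\leq\pu\ \text{ on }Q.
\]
These inequalities are equalities on $D_0$ and on $Q_0$, respectively.

\item[(iii)] We have $\pl=p_0^c$, and every extension of $\mu_0$ satisfies
\[
\pl\leq p^c\leq\pu\ \text{ on }\Gamma.
\]
\end{description}
\end{theorem}

\section{Example}

A deterministic variant of Example 2 of Hart and Nisan (2026b) shows the role
of infinite prices. Let $\Gamma=\{0,1\}^2$. Valuation $(0,0)$ receives nothing
and pays nothing, and valuation $(2,2)$ buys both goods for $3$. Then
\[
\begin{tabular}{|c|cccc|}\hline
$g$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\\hline\hline
$\pu(g)$ & $0$ & $\infty$ & $\infty$ & $3$\\
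$\pl(g)$ & $0$ & $1$ & $1$ & $3$\\\hline
\end{tabular}
\]
(for the infinite entries take $x=\pm(t,-t)$ with $t\to\infty$). Posting $\pu$
withholds the single goods, and yields $\bl(x)=\max\{0,x_1+x_2-3\}$. Posting
$\pl$ yields $\bu(x)=\max\{0,x_1-1,x_2-1,x_1+x_2-3\}$.

\section{Proof}

We use only that a supremum of continuous functions is lower semicontinuous,
and that an upper semicontinuous function from a nonempty compact set to
$\R\cup\{-\infty\}$ attains its maximum (Weierstrass).

\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Step 1: The bounds.} Let $\mu$ extend $\mu_0$. Since $\mu$ sells each
$g\in Q_0$ at the price $p_0(g)$, IC gives $b\geq\bl$ on $D$. In
(\ref{eq:pc}), shrinking $D$ to $D_0$ yields $p_0^c=\pl$, while lowering $b$
to $\bl$ and enlarging $D$ to $\R^k$ yields $\pu$. Thus $\pl\leq p^c\leq\pu$,
which proves (iii). By (\ref{eq:ppc}) we get $\pl\leq p\leq\pu$ on $Q$, and so
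\[
b(x)=q(x)\cdot x-p(q(x))\leq q(x)\cdot x-\pl(q(x))\leq\bu(x)
\qquad\text{for }x\in D.
\]

\emph{Step 2: Posting prices.} Let $P$ be either $\pl$ or $\pu$. Then
\begin{equation}\label{eq:P}
P\geq\pl\ \text{ on }\Gamma\qquad\text{and}\qquad P=p_0\ \text{ on }Q_0.
\end{equation}
Indeed, Step 1 with $\mu=\mu_0$ gives $\pl\leq\pu$. For $g\in Q_0$ we have
$\pl(g)=p_0(g)$ by (\ref{eq:ppc}), and $\pu(g)\leq p_0(g)$ because
$\bl(x)\geq g\cdot x-p_0(g)$ for all $x$.

Let each $x\in\R^k$ choose an allocation $q(x)$ that maximizes $g\cdot x-P(g)$
over $g\in\Gamma$, and pay $s(x):=P(q(x))$. A maximizer exists because $P$ is
a supremum of continuous functions and $\Gamma$ is compact; its price is
finite because $P$ is finite on $Q_0$. For $x\in D_0$ we take $q(x)=q_0(x)$,
which is a maximizer by (\ref{eq:P}): it costs $s_0(x)$ and so yields
$b_0(x)$, while any $g$ yields at most $g\cdot x-\pl(g)\leq b_0(x)$. All
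valuations choose from the same list, and so IC holds. We have obtained an
extension of $\mu_0$ to $\R^k$, with
\begin{equation}\label{eq:b}
b(x)=\max_{g\in\Gamma}\,(g\cdot x-P(g)).
\end{equation}

\emph{Step 3: The two lists.} For $P=\pl$, equation (\ref{eq:b}) says that
$b=\bu$. It also gives $g\cdot x-b(x)\leq\pl(g)$ for all $g$ and $x$, and so
$p^c\leq\pl$; by Step 1, $p^c=\pl$. This is $\muprice$.

For $P=\pu$, the definition of $\pu$ gives $g\cdot x-\pu(g)\leq\bl(x)$ for all
$g$ and $x$, and so $b\leq\bl$; by Step 1, $b=\bl$. Now (\ref{eq:pc}) says
that $p^c=\pu$. This is $\mumenu$, and (i) is proved.

The equalities in (ii) hold on $Q_0$ by (\ref{eq:P}), and on $D_0$ because
$\bl$ and $\bu$ are payoff functions of extensions of $\mu_0$.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} The construction yields \emph{all}
extensions. Any lower semicontinuous $P$ with $\pl\leq P\leq\pu$ satisfies
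(\ref{eq:P}), and so Step 2 applies to it. Conversely, given an extension
$\mu$, the list $P=p^c$ is of this kind by (iii), and by (\ref{eq:pc}) and
(\ref{eq:ppc}) it is optimal under this list for each $x\in D$ to buy $q(x)$
and pay $s(x)$.

\emph{(b)} The proof makes no use of linearity. It is unchanged if $\R^k$ is
replaced by any set of valuations containing $D_0$ (such as $\R^k_+$),
$\Gamma$ by any compact space, and $g\cdot x$ by any real function $u(g,x)$
that is continuous in $g$.

\emph{(c)} The conjugacy relations of Hart and Nisan (2026b, Proposition
3(ii)) come out as consequences: they are (\ref{eq:b}) for $\mumenu$ and
(\ref{eq:pc}) for $\muprice$.

\emph{(d)} Compactness enters only in the choice of a maximizer, and it cannot
be dropped; see the Appendix.

\appendix

\section{Appendix: Compactness Is Needed}

For every nonempty set $\Gamma\subseteq\R^k$ that is not compact, the
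conclusion of Theorem \ref{th:main}(i) fails for some $\mu_0$.

If $\Gamma$ is unbounded, take $D_0=\{0\}$, any allocation $q_0(0)$, and
$s_0(0)=0$. Then $\pl=0$, and $\bu(x)=\sup_{g\in\Gamma}g\cdot x$ is infinite
at some coordinate vector or its negative. Thus $\bu$ is not the payoff
function of a mechanism.

If $\Gamma$ is not closed, take the quadratic scoring rule: $D_0=\Gamma$,
$q_0(y)=y$, and $s_0(y)=\|y\|^2/2$. It is IC, since
\[
y\cdot x-\tfrac12\|y\|^2=\tfrac12\|x\|^2-\tfrac12\|x-y\|^2.
\]
Every allocation already has a price, and so by the same identity an extension
must give each valuation $x$ a point of $\Gamma$ nearest to $x$. There is no
such point when $x$ is in the closure of $\Gamma$ but not in $\Gamma$. Hence
$\mu_0$ has no extension to $\R^k$.

\section*{References}

\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\labelwidth0pt\labelsep0pt}
\item Bartz, S. and S. Reich (2012), ``Abstract Convex Optimal
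Antiderivatives,'' \emph{Annales de l'Institut Henri Poincar\'{e} C, Analyse
Non Lin\'{e}aire} 29, 435--454; arXiv:1401.6869.

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for
Selling Multiple Goods,'' arXiv:2210.17150.

\item Hart, S. and N. Nisan (2026a), ``Existence of Optimal Mechanisms for
Selling Multiple Goods: An Elementary Proof,'' arXiv:2601.01607.

\item Hart, S. and N. Nisan (2026b), ``Extending Mechanisms,''
arXiv:2610.27839.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item N\"{o}ldeke, G. and L. Samuelson (2018), ``The Implementation Duality,''
\emph{Econometrica} 86, 1283--1324.

\item Rochet, J.-C. (1985), ``The Taxation Principle and Multi-Time
Hamilton--Jacobi Equations,'' \emph{Journal of Mathematical Economics} 14,
113--128.

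\item Rockafellar, R. T. (1970), \emph{Convex Analysis}, Princeton University
Press.
\end{list}

\end{document}
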